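# ON CONVEX PARETO-SUPREMA AND SERIES-PARALLEL CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $R^m$ be ordered by a closed, convex and pointed cone $C$ with nonempty interior, and let $\operatorname{Sup}A$ be the set of minimal upper bounds of $A$. In this paper it is shown that $\operatorname{Sup}A$ is convex for every $A$ exactly when $C$ is linearly isomorphic to the cone of flows of a series-parallel network. The same cones are characterized by the rule $\operatorname{Sup}(A+A)=\operatorname{Sup}A+\operatorname{Sup}A$. Every other cone admits a counterexample with at most three points, and two points do not always suffice. Moreover, $\operatorname{Sup}A$ is bounded for every compact $A$ exactly when $C$ is polyhedral. Both results are applied to conjugate maps of convex vector functions of at least two variables.

2020 *Mathematics Subject Classification.* 06F20, 52B12, 90C29, 90C35.

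*Key words and phrases.* Pareto-supremum, minimal upper bound, ordering cone, series-parallel network, conjugate map.

## 1. INTRODUCTION

Conjugate functions are built from the supremum, and much of their calculus rests on its additivity. In an ordered vector space a least upper bound need not exist. Tan and Tinh [1] replace it by the Pareto-supremum $\operatorname{Sup}A$, the set of all minimal upper bounds of $A$, and base a theory of conjugate maps on this set. Earlier results on such suprema fall into three groups:

- (i) for simplicial cones, and only for them, every nonempty set that is bounded above has a least upper bound (Yudin's theorem, see [2]);
- (ii) for general cones there are existence theorems and calculus rules [1], [3], [4], and descriptions of the sets of all upper or lower bounds [5];
- (iii) for the positive semidefinite cone, two incomparable matrices have no least upper bound [6], and their minimal upper bounds have been parametrized [7].

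Three statements of [1] are weaker than their scalar models. Proposition 2.22 gives the inclusion $\operatorname{Sup}A+\operatorname{Sup}B\subseteq\operatorname{Sup}(A+B)+C$, and gives exact additivity only if $A$ or $B$ has a least upper bound. Proposition 3.5 shows that a conjugate map has a convex epigraph, but not that its values are convex. Proposition 3.10 bounds these values from below, but not from above.

Here we determine the cones for which these statements can be improved. All ordering cones are closed, convex and pointed, with nonempty interior. Additivity for all pairs $A,B$ forces $C$ to be simplicial, by a standard argument. For $B=A$ the answer is different. This rule, the convexity of every Pareto-supremum, and the existence of one linear functional whose minimization computes every Pareto-supremum are all equivalent. They hold exactly when $C$ has a base obtained from points by joins and Cartesian products, that is, when $C$ is isomorphic to the flow cone of a series-parallel network (Theorem 4.7). In each dimension there are finitely many such cones up to isomorphism. Every other cone has a counterexample with at most three points, and the number three cannot be lowered. Boundedness of the suprema of compact sets characterizes the polyhedral cones (Theorem 5.1).

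The closest earlier work known to us is combinatorial. Bein, Brucker and Tamir [8] characterize series-parallel networks among acyclic networks by the success of the greedy method, and Hoffman and Tucker [9] study greedy packing for $0$–$1$ matrices. The easy half of Theorem 4.7 adapts the path argument familiar from that theory. In the converse no network, matrix or objective function is given, and all three must be recovered from an arbitrary cone. The graph used for this purpose, and the plan of excluding induced paths on four vertices, are borrowed from the theory of read-once Boolean functions [10]. For polyhedral $C$, the set $\operatorname{Sup}A$ is the tight span of a regular subdivision of a base of the dual cone. Herrmann and Joswig [11] classify polytopes by another property of all their subdivisions and obtain a different class.

Section 2 translates the convexity of suprema into a condition on faces. Section 3 introduces series-parallel cones and computes their suprema. Section 4 proves the classification, and Section 5 treats boundedness. The consequences for conjugate maps are drawn in Section 6.

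## 2. SUPREMA AND FACES

Throughout, $C\subseteq R^m$ is a closed, convex and pointed cone with nonempty interior, $C'$ is the cone of linear functionals that are nonnegative on $C$, and $x\succeq y$ means $x-y\in C$. The assumption on the interior is harmless, because a set that is bounded above lies, with all its upper bounds, in one translate of $\operatorname{span}C$. A face of $C$ is always regarded as a cone in its own linear span.

**Definition 2.1** ([1, Definition 2.3]). For nonempty $A\subseteq R^m$, put $\operatorname{Ub}A=\bigcap_{a\in A}(a+C)$. The *Pareto-supremum* $\operatorname{Sup}A$ consists of those $y\in\operatorname{Ub}A$ for which $y-c\notin\operatorname{Ub}A$ whenever $c\in C\setminus\{0\}$.

By [1, Remark 2.18 and Proposition 2.20],

$$\operatorname{Ub}A=\operatorname{Sup}A+C,\qquad \operatorname{Sup}A=\operatorname{Sup}(\overline{\operatorname{co}}A).\tag{1}$$

**Lemma 2.2.** *Let $A$ be nonempty. Then $\operatorname{Sup}(A+A)=\operatorname{Sup}A+\operatorname{Sup}A$ if and only if $\operatorname{Sup}A$ is convex.*

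*Proof.* Since $\operatorname{Ub}(A+A)=2\operatorname{Ub}A$, we have $\operatorname{Sup}(A+A)=2\operatorname{Sup}A$. So the equality says that $\operatorname{Sup}A$ contains the midpoint of any two of its points $y,y'$. It remains to see that the whole segment $[y,y']$ then lies in $\operatorname{Sup}A$.

Suppose that $z\in[y,y']$ and $z-c\in\operatorname{Ub}A$ with $c\in C\setminus\{0\}$. The midpoint is a convex combination of $z$, with a weight $\lambda>0$, and one of $y,y'$. As $\operatorname{Ub}A$ is convex, it contains $\frac12(y+y')-\lambda c$, a contradiction. □

**Remark 2.3.** Let $A$ be nonempty and bounded above, and suppose that $\operatorname{Sup}(A+B)=\operatorname{Sup}A+\operatorname{Sup}B$ for every nonempty $B$. Take $B=-\operatorname{Ub}A$. A vector $y$ bounds $A+B$ from above exactly when $y+\operatorname{Ub}A\subseteq\operatorname{Ub}A$, that is, when $y\in C$. Hence $\operatorname{Sup}(A+B)=\{0\}$, so $\operatorname{Sup}A$ is a singleton, and by (1) it is a least upper bound. Thus unrestricted additivity holds only for simplicial cones. This is the usual construction of an inverse in the Dedekind completion (compare [4]).

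For $p\in C$ put

$$C(p)=\{c\in C:\ p-\varepsilon c\in C\text{ for some }\varepsilon>0\}.$$

This is the smallest face of $C$ containing $p$, and $p\in\operatorname{ri}C(p)$. A functional in $C'$ that vanishes at $p$ vanishes on $C(p)$. The face $C(\alpha p+\beta q)$ is the same for all $\alpha,\beta>0$ and contains $C(p)$ and $C(q)$.

**Definition 2.4.** The cone $C$ satisfies *condition* $(M_k)$ if, whenever $p_l,q_l\in C$ for $l=1,\dots,k$ and the difference $q_l-p_l$ does not depend on $l$,

$$\bigcap_l C(p_l)=\bigcap_l C(q_l)=\{0\}\quad\Longrightarrow\quad\bigcap_l C(p_l+q_l)=\{0\}.$$

Repeating a pair shows that $(M_3)$ implies $(M_2)$. Each condition passes to the faces of $C$, since $C(p)$ is the same whether it is computed in $C$ or in a face containing $p$.

**Lemma 2.5.** *If $\operatorname{Sup}A$ is convex for every nonempty set $A$ with at most $k$ points, then $C$ satisfies $(M_k)$.*

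*Proof.* For a finite set $A$ and $y\in\operatorname{Ub}A$, the definitions give

$$y\in\operatorname{Sup}A\iff\bigcap_{a\in A}C(y-a)=\{0\}.\tag{2}$$

Let $p_l,q_l$ satisfy the hypothesis of $(M_k)$, put $v=q_l-p_l$, and take $A=\{-p_1,\dots,-p_k\}$. By (2), both $0$ and $v$ belong to $\operatorname{Sup}A$. Then so does $v/2$. Since $v/2+p_l=(p_l+q_l)/2$, the conclusion follows from (2). □

## 3. SERIES-PARALLEL CONES

A *base* of $C$ is a set $\{y\in C:\eta(y)=1\}$, where $\eta$ is linear and positive on $C\setminus\{0\}$. The *join* of two polytopes of dimensions $d_1,d_2$ is the convex hull of copies of them, placed so that this hull has dimension $d_1+d_2+1$.

**Definition 3.1.** A polytope is *series-parallel* if, up to affine isomorphism, it can be obtained from points by finitely many joins and Cartesian products. A cone is *series-parallel* if it has a series-parallel base.

The name comes from the following model. A *series-parallel network* $N$ is a single arc, or a parallel or series composition of two such networks $N_1,N_2$. Let $E$ be its set of arcs. We define recursively the space of flows $V_N\subseteq R^E$, the value $\operatorname{val}$ of a flow, and a function $\mu_N:R^E\to R$. Superscripts denote the parts of a vector that belong to $N_1$ and $N_2$.

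i) For a single arc, $V_N=R$, $\operatorname{val}y=y$ and $\mu_N(b)=b$.

ii) For a parallel composition, $V_N=V_{N_1}\times V_{N_2}$ and
$$\operatorname{val}y=\operatorname{val}y^1+\operatorname{val}y^2,\qquad \mu_N(b)=\mu_{N_1}(b^1)+\mu_{N_2}(b^2).$$

iii) For a series composition, $V_N=\{y\in V_{N_1}\times V_{N_2}:\operatorname{val}y^1=\operatorname{val}y^2\}$ and
$$\operatorname{val}y=\operatorname{val}y^1,\qquad \mu_N(b)=\max\{\mu_{N_1}(b^1),\mu_{N_2}(b^2)\}.$$

Put $C_N=V_N\cap R^E_+$ and $B_N=\{y\in C_N:\operatorname{val}y=1\}$. Inequalities in $R^E$ are coordinatewise.

**Lemma 3.2.** *Let $N$ be a series-parallel network. Then*

i) *$C_N$ contains a vector with all coordinates positive, and $\operatorname{val}$ is positive on $C_N\setminus\{0\}$.*

ii) *If $v\in V_N$ and $\operatorname{val}v>0$, there is $c\in B_N$ such that $v_e>0$ whenever $c_e>0$.*

iii) *For $b\in R^E$, one has $\{\operatorname{val}y:\ y\in V_N,\ y\ge b\}=[\mu_N(b),\infty)$.*

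*Proof.* We use induction, the case of one arc being clear.

For a parallel composition, i) is immediate. In ii), one part of $v$ has positive value, and we extend the corresponding $c$ by zero. The set in iii) is the sum of the two half-lines for $N_1$ and $N_2$.

For a series composition, scale positive flows of $N_1$ and $N_2$ to the same value to obtain a positive flow of $N$. A nonzero element of $C_N$ has a nonzero part, and so has positive value. In ii), both parts of $v$ have positive value, and we take $c=(c^1,c^2)$. The set in iii) is the intersection of the two half-lines. □

By i), $C_N$ has nonempty interior in $V_N$ and $B_N$ is a base of it. Parallel composition produces the join of $B_{N_1}$ and $B_{N_2}$, and series composition produces their product. An affine isomorphism of bases extends to a linear isomorphism of cones. Hence the series-parallel cones are, up to isomorphism, exactly the cones $C_N$.

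**Proposition 3.3.** *Let $V_N$ be ordered by $C_N$, and let $A\subseteq V_N$ be nonempty. Then $\operatorname{Sup}A$ is the set of minimizers of $\operatorname{val}$ on $\operatorname{Ub}A$. If all the numbers $b_e=\sup_{a\in A}a_e$ are finite, then*

$$\operatorname{Sup}A=\{y\in V_N:\ y\ge b,\ \operatorname{val}y=\mu_N(b)\}.\tag{3}$$

*Otherwise $\operatorname{Sup}A$ is empty.*

*Proof.* We have $\operatorname{Ub}A=\{y\in V_N:y\ge b\}$. By Lemma 3.2 i), each minimizer of $\operatorname{val}$ on this set is a minimal upper bound. Conversely, let $y,y'\in\operatorname{Ub}A$ with $\operatorname{val}y>\operatorname{val}y'$. Lemma 3.2 ii) gives $c\in B_N$ such that $y_e>y'_e\ge b_e$ whenever $c_e>0$. Then $y-\varepsilon c\in\operatorname{Ub}A$ for small $\varepsilon>0$, so $y$ is not minimal. Formula (3) now follows from Lemma 3.2 iii). □

**Proposition 3.4.** *Up to isomorphism there are finitely many series-parallel cones in $R^m$. For $m\ge2$, each has at most $2m-2$ facets.*

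*Proof.* Products with a point may be omitted from Definition 3.1. So for $m\ge2$ the cone arises from two series-parallel cones of smaller dimensions $m_1,m_2$. This gives finiteness by induction. Under both operations the numbers of facets add. For a join, $m=m_1+m_2$, and there are at most $(2m_1-1)+(2m_2-1)=2m-2$ facets. For a product, $m=m_1+m_2-1$ with $m_1,m_2\ge2$, and there are at most $(2m_1-2)+(2m_2-2)=2m-2$. □

For $m=3$ the series-parallel bases are the triangle and the square. For $m=4$ they are the tetrahedron, the square pyramid, the triangular prism and the cube.

## 4. CONVEXITY OF SUPREMA

We now show that $(M_3)$ forces $C$ to be series-parallel. A nonzero vector on an extreme ray of $C$ is called *extreme*.

**Proposition 4.1.** *A cone satisfying $(M_2)$ is polyhedral.*

*Proof.* We use induction on $m$ and may assume $m\ge3$. The boundary of $C$ is locally the graph of a convex function. By [13, Theorem 25.5], it therefore has a point $c\ne0$ at which exactly one unit functional $\xi\in C'$ vanishes. Put $H=C\cap\ker\xi$. A functional in $C'$ that vanishes at a point of $\operatorname{ri}H$ vanishes on all of $H$, so we may take $c\in\operatorname{ri}H$.

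Let $G$ be maximal among the faces of $C$ with $G\cap H=\{0\}$. Some extreme vector lies outside $H$, so $G\ne\{0\}$. Both $G$ and $H$ are proper faces, hence polyhedral by induction. It suffices to prove that every extreme vector lies in $G\cup H$.

Suppose that $h$ is extreme and $h\notin G\cup H$. Choose $g\in\operatorname{ri}G$ with $\xi(g)=\xi(h)$, and put $v=h-g\in\ker\xi$. There are two cases.

i) $v\in\operatorname{span}H$. For a large multiple $p$ of $c$, both $p$ and $p+v$ lie in $\operatorname{ri}H$. Apply $(M_2)$ with $(p_1,p_2)=(g,p)$ and $(q_1,q_2)=(h,p+v)$. It gives $C(g+h)\cap H=\{0\}$, contrary to the maximality of $G$.

ii) $v\notin\operatorname{span}H$. Then $\pm v\notin C$, and the line $c+Rv$ meets $C$ only at $c$. Fix $u\in\operatorname{int}C$. For $0<\varepsilon\le1$, the line $c+\varepsilon u+Rv$ meets $C$ in a segment $[p_\varepsilon,q_\varepsilon]$, where $q_\varepsilon-p_\varepsilon=s_\varepsilon v$ and $s_\varepsilon>0$. Its endpoints lie on the boundary of $C$, and its midpoint lies in the interior.

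These segments are uniformly bounded, because $c+\varepsilon u+sv\in C$ implies $c+u+sv\in C$. Hence $p_\varepsilon,q_\varepsilon\to c$ as $\varepsilon\to0$. Unit functionals in $C'$ vanishing at $p_\varepsilon$ or at $q_\varepsilon$ must then converge to $\xi$. Now $\xi$ is positive on the compact set of unit vectors of $G\cup R_+h$. So, for small $\varepsilon$,

$$C(g)\cap C(p_\varepsilon)=C(h)\cap C(q_\varepsilon)=\{0\}.$$

Apply $(M_2)$ with $(p_1,p_2)=(g,p_\varepsilon/s_\varepsilon)$ and $(q_1,q_2)=(h,q_\varepsilon/s_\varepsilon)$. Since $C(p_\varepsilon+q_\varepsilon)=C$, we obtain $C(g+h)=\{0\}$, which is absurd. □

In Lemmas 4.2–4.4 we assume that $m\ge2$ and that $C$ satisfies $(M_3)$. Thus $C$ is polyhedral. Let $H_i=C\cap\ker\xi_i$, $i\in I$, be its distinct facets, where $\xi_i\in C'$. Let $X_i$ be the set of extreme vectors $r$ with $\xi_i(r)>0$. No facet contains another, so $X_i\setminus X_j\ne\emptyset$ for $i\ne j$. Define a graph $\Gamma$ on $I$ by declaring distinct $i,j$ adjacent, written $i\sim j$, when $X_i\cap X_j\ne\emptyset$.

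Two extreme vectors are *neighbours* if they generate a two-dimensional face. A polytope lies in the cone generated by its edges at any vertex [14, Lemma 3.6]. Hence, for every extreme $r$,

$$C\subseteq Rr+\operatorname{cone}\{\text{neighbours of }r\}.\tag{4}$$

In particular, if $r\notin X_j$, then $r$ has a neighbour in $X_j$.

For $J\subseteq I$, call $g\in C$ *$J$-free* if $C(g)\cap\bigcap_{i\in J}H_i=\{0\}$. This property is preserved when $J$ is enlarged. If a sum of elements of $C$ is $J$-free, it remains so when terms are deleted or multiplied by positive numbers.

**Lemma 4.2.** *Let $J\subseteq I$ have one or two elements. If $g,h$ are $J$-free and $\xi_i(g)=\xi_i(h)$ for all $i\in J$, then $g+h$ is $J$-free.*

*Proof.* Put $v=h-g$. For $i\in J$ we have $v\in\operatorname{span}H_i$, so there is $z_i\in\operatorname{ri}H_i$ with $z_i+v\in\operatorname{ri}H_i$. Apply $(M_2)$ or $(M_3)$, taking $g$ and the $z_i$ as the vectors $p_l$, and $h$ and the $z_i+v$ as the vectors $q_l$. □

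**Lemma 4.3.** *Let $i,j\in I$ be distinct.*

i) *If $r,r'\in X_i$, then $r+r'$ is $\{i\}$-free.*

ii) *If $i\not\sim j$, $r\in X_i$ and $r'\in X_j$, then $r+r'$ is $\{i,j\}$-free.*

iii) *If $i\sim j$, $r\in X_i\setminus X_j$ and $r'\in X_j\setminus X_i$, then $r+r'$ is not $\{i,j\}$-free.*

iv) *The ratio $\xi_i/\xi_j$ is constant on $X_i\cap X_j$.*

*Proof.* i) Both $r$ and $r'$ are $\{i\}$-free. Scale them so that $\xi_i(r)=\xi_i(r')$ and use Lemma 4.2.

ii) The sets $X_i$ and $X_j$ are disjoint. By (4), $r$ has a neighbour $s\in X_j$, and $r'$ has a neighbour $s'\in X_i$. The functional $\xi_i+\xi_j$ is positive at all four vectors, so $r+s$ and $r'+s'$ are $\{i,j\}$-free. Scale $s,s'$ so that $\xi_j(s)=\xi_j(r')$ and $\xi_i(s')=\xi_i(r)$. Then $r+s$ and $r'+s'$ have the same values under $\xi_i$ and under $\xi_j$. By Lemma 4.2 their sum is $\{i,j\}$-free, and hence so is $r+r'$.

iii) Suppose that $r+r'$ is $\{i,j\}$-free. Take $c\in X_i\cap X_j$, and scale $r,r'$ so that $\xi_i(r)<\xi_i(c)$ and $\xi_j(r')=\xi_j(c)$. Then $v=r+r'-c$ satisfies $\xi_i(v)<0$ and $\xi_j(v)=0$. Choose three pairs with $q_l-p_l=v$ as follows:

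$$p_1=c,\quad q_1=r+r';\qquad p_2,q_2\in\operatorname{ri}H_j;\qquad p_3\in\operatorname{int}C,\quad q_3\in\operatorname{ri}H_i.$$

For $q_2$ and $q_3$ one can take large multiples of relative interior points of $H_j$ and $H_i$. We have

$$\bigcap_lC(p_l)=R_+c\cap H_j=\{0\},\qquad \bigcap_lC(q_l)=C(r+r')\cap H_j\cap H_i=\{0\}.$$

But $\bigcap_lC(p_l+q_l)=C(c+r+r')\cap H_j$ contains $r$. This contradicts $(M_3)$.

iv) If the ratio is not constant, then after scaling we find $c,c'\in X_i\cap X_j$ with $\xi_i(c')<\xi_i(c)$ and $\xi_j(c')>\xi_j(c)$. Take $r\in X_i\setminus X_j$ and $r'\in X_j\setminus X_i$. Scale them so that $g=c'+r$ and $h=c+r'$ have the same values under $\xi_i$ and under $\xi_j$. By i), $g$ is $\{i\}$-free and $h$ is $\{j\}$-free. Lemma 4.2 shows that $g+h$, and therefore $r+r'$, is $\{i,j\}$-free. This contradicts iii). □

**Lemma 4.4.** *Either $\Gamma$ or its complement is disconnected.*

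*Proof.* By Seinsche's theorem [12], this holds for every finite graph that has at least two vertices and no induced path on four vertices. Suppose that $i\sim j\sim k\sim l$ is an induced path, so that $i\not\sim k$, $j\not\sim l$ and $i\not\sim l$.

Take $r\in X_i\cap X_j$ and $r'\in X_k\cap X_l$. Then $r\notin X_k$ and $r'\notin X_j$. By Lemma 4.3 iii), the face $C(r+r')\cap H_j\cap H_k$ contains an extreme vector $s$. By Lemma 4.3 ii), $r+r'$ is both $\{i,k\}$-free and $\{j,l\}$-free. Therefore $s\notin H_i$ and $s\notin H_l$. This means that $i\sim l$, a contradiction. □

**Definition 4.5.** A base $B$ of a polyhedral cone is *two-level* if each facet functional of the cone takes exactly one nonzero value on the vertices of $B$.

This standard property passes to faces, since each facet of a face of $C$ is defined by the restriction of some $\xi_i$.

**Proposition 4.6.** *If $C$ satisfies $(M_3)$, then $C$ has a two-level base, and every two-level base of $C$ is series-parallel.*

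*Proof.* We use induction on $m$, the case $m=1$ being clear. Let $m\ge2$. By means of $y\mapsto(\xi_i(y))_{i\in I}$, identify $R^m$ with a subspace $V\subseteq R^I$, so that $C=V\cap R^I_+$. By Lemma 4.4, $I$ splits into nonempty parts $I_1,I_2$ such that either no pair or every pair in $I_1\times I_2$ is adjacent. Let $V_k$ consist of the vectors of $V$ with support in $I_k$.

*Case 1: no pair is adjacent.* Every extreme vector then lies in $V_1$ or in $V_2$. Hence $V=V_1\oplus V_2$, and $C$ is the direct sum of the nonzero faces $C_k=C\cap V_k$. The bases of $C$ are exactly the joins of a base of $C_1$ and a base of $C_2$. The facet functionals of $C_k$ are the $\xi_i$ with $i\in I_k$, and they vanish on the other summand. So a base of $C$ is two-level if and only if both its parts are. Both assertions follow by induction.

*Case 2: every pair is adjacent.* Let $r,r'$ be neighbours, and put

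$$P=\operatorname{supp}r\setminus\operatorname{supp}r',\qquad Q=\operatorname{supp}r'\setminus\operatorname{supp}r.$$

Both sets are nonempty, since neither vector lies in the face generated by the other. For $i\in P$ and $j\in Q$, the functional $\xi_i+\xi_j$ is positive at $r$ and at $r'$, so $r+r'$ is $\{i,j\}$-free. Lemma 4.3 iii) gives $i\not\sim j$. Consequently,

$$P\cup Q\subseteq I_1\quad\text{or}\quad P\cup Q\subseteq I_2.\tag{5}$$

By Lemma 4.3 iv), there is $\tau>0$ such that $r'=\tau r$ on the common support of $r$ and $r'$. For every such $\tau$, (5) gives

$$r'-\tau r\in V_1+V_2.\tag{6}$$

From (4) and (6) we get $V=Rr+V_1+V_2$ for each extreme $r$.

We claim that $(V_1+V_2)\cap C=\{0\}$. If $y^1+y^2\in C$ with $y^k\in V_k$, then $y^1,y^2\in C$. So if the claim fails, some extreme vector $r$ is supported in one part, say $I_1$. Take $j\in I_2$ and a neighbour $r'\in X_j$ of $r$. Then $j\in Q$, while $\emptyset\ne P\subseteq I_1$. This contradicts (5).

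Thus $V_1+V_2$ is a hyperplane in $V$ meeting $C$ only at $0$. It is therefore the kernel of a functional $\eta$ that is positive on $C\setminus\{0\}$. If $r$ is a vertex of the corresponding base $B$, then

$$B=(r+V_1+V_2)\cap R^I_+=B_1\times B_2,$$

where $B_k$ is the projection of $B$ to $R^{I_k}$. Neither factor is a point, because every coordinate takes both zero and positive values on $B$.

Let $i\in I_1$. Fix $j\in I_2$ and a vertex $z$ of $B_2$ with $z_j>0$. For each vertex $x$ of $B_1$ with $x_i>0$, we have $(x,z)\in X_i\cap X_j$. By Lemma 4.3 iv), $x_i$ does not depend on the choice of $x$. The same argument applies to the indices in $I_2$, so $B$ is two-level. Each factor $B_k$ is isomorphic to a two-level base of a proper face of $C$. By induction $B_1$ and $B_2$ are series-parallel, and so is $B$.

Finally, let $\tilde B$ be any two-level base of $C$. Neighbouring vertices of $\tilde B$ agree on their common support, so (6) holds for them with $\tau=1$. The graph of a polytope is connected, and hence $\eta$ is constant on $\tilde B$. Thus $\tilde B$ is a positive multiple of $B$. □

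We can now state the classification.

**Theorem 4.7.** *For a closed, convex and pointed cone $C\subseteq R^m$ with nonempty interior, the following are equivalent.*

i) *$\operatorname{Sup}(A+A)=\operatorname{Sup}A+\operatorname{Sup}A$ for every nonempty $A\subseteq R^m$.*

ii) *$\operatorname{Sup}A$ is convex for every nonempty $A\subseteq R^m$.*

iii) *$\operatorname{Sup}A$ is convex for every nonempty $A$ with at most three points.*

iv) *$C$ is series-parallel.*

v) *There is a linear functional $\eta$ such that, for every nonempty $A$, $\operatorname{Sup}A$ is the set of minimizers of $\eta$ on $\operatorname{Ub}A$.*

*Proof.* Lemma 2.2 gives i) ⇔ ii), and ii) ⇒ iii) is trivial. Lemma 2.5 and Proposition 4.6 give iii) ⇒ iv). Proposition 3.3 gives iv) ⇒ v). Since $\operatorname{Ub}A$ is convex, v) implies ii). □

**Corollary 4.8.** *If $C$ is not polyhedral, some two-point set has a nonconvex Pareto-supremum. If $m\ge2$ and $C$ has more than $2m-2$ facets, some set of at most three points has a nonconvex Pareto-supremum.*

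*Proof.* The first assertion follows from Lemma 2.5 and Proposition 4.1, and the second from Theorem 4.7 and Proposition 3.4. □

The number three in Theorem 4.7 is the least possible.

**Example 4.9.** Let $C=\{(z,t)\in R^3\times R:\|z\|_1\le t\}$, the cone over an octahedron, and let $e_1,e_2,e_3$ be the standard basis of $R^3$. The smallest face containing a boundary point $(z,\|z\|_1)$ is generated by the vectors $(\operatorname{sign}(z_l)e_l,1)$ with $z_l\ne0$.

After a translation, any pair has the form $\{0,(w,s)\}$. If its points are comparable, its supremum is a singleton. Otherwise (2) shows that its supremum consists of the points $(z,t)$ with

$$t=\|z\|_1,\qquad t-s=\|z-w\|_1,\qquad z_l(z_l-w_l)\le0\quad(l=1,2,3).$$

The last conditions describe a box on which both norms are affine. Hence every two-point set has a convex Pareto-supremum.

Now let $A=\{(e_1,0),(e_2,0),(e_3,-1)\}$. By (2), the points $(0,0,0,1)$ and $(1,1,\frac12,\frac32)$ belong to $\operatorname{Sup}A$. Their midpoint does not, since it exceeds the upper bound $(\frac12,\frac12,0,1)$ by $\frac14(e_3,1)\in C$.

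## 5. BOUNDEDNESS OF SUPREMA

Each point of $A$ is a lower bound of $\operatorname{Sup}A$. Order intervals are compact and $C$ has interior points, so $\operatorname{Sup}A$ is bounded above if and only if it is bounded in norm.

**Theorem 5.1.** *If $C$ is polyhedral, then $\operatorname{Sup}A$ is bounded for every nonempty $A$. Otherwise there is a compact set $A$, contained in a two-dimensional subspace, for which $\operatorname{Sup}A$ is unbounded.*

*Proof.* If $C$ is polyhedral, with facet functionals $\xi_i$, then $\operatorname{Ub}A$ is given by the inequalities $\xi_i(y)\ge\sup\xi_i(A)$. When nonempty, it is a polyhedron with recession cone $C$. So it equals $P+C$ for a polytope $P$, and $\operatorname{Sup}A\subseteq P$.

Suppose that $C$ is not polyhedral, and fix $u\in\operatorname{int}C$. The compact convex set $K=\{\xi\in C':\xi(u)=1\}$ is not a polytope. Its exposed points are dense among its extreme points [13, Theorem 18.6], so there are infinitely many of them. Choose exposed points $\xi_k\to\xi_\infty$, with $\xi_k\ne\xi_\infty$, such that $(\xi_k-\xi_\infty)/\|\xi_k-\xi_\infty\|$ converges to a unit functional $\omega$.

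Since $\omega(u)=0$ and $\xi_\infty(u)=1$, there is $w\in R^m$ with $\omega(w)=1$ and $\xi_\infty(w)=0$. Put $t_k=\xi_k(w)$. Then $t_k>0$ for large $k$, $t_k\to0$, and $\omega_k:=(\xi_k-\xi_\infty)/t_k\to\omega$. Passing to a subsequence, we may assume that

$$0<t_{k+1}\le t_k/2,\qquad\|\omega_k-\omega\|\le4^{-k}\qquad(k\ge1).$$

Let $\ell_k(t)=s_kt+d_k$ be the affine function through $(t_k,2^{-k}t_k)$ and $(t_{k+1},2^{-k-1}t_{k+1})$. Its slope satisfies $2^{-k}\le s_k\le\frac32\,2^{-k}$, so $s_{k+1}<s_k$. Thus these points lie on the graph of a convex function, and

$$\max_j\ell_j(t_k)=2^{-k}t_k.$$

As $s_k,d_k\to0$, the set

$$A=\{0\}\cup\{s_kw+d_ku:k\ge1\}$$

is compact. The continuous function $\sigma(\xi)=\max\xi(A)$ satisfies $\sigma(\xi_k)=2^{-k}t_k$.

For $\xi\in K$ put $h(\xi)=\inf\xi(\operatorname{Ub}A)$. This function is concave, and $h\ge\sigma$. We claim that $h(\xi_k)=\sigma(\xi_k)$. Since $\xi_k$ is exposed, there is $c\in R^m$ with $\xi_k(c)=0$ and $\xi(c)>0$ for all other $\xi\in K$. Given $\delta>0$, put $y=(\sigma(\xi_k)+\delta)u+Tc$ with $T>0$. The inequality $\xi(y)\ge\sigma(\xi)$ holds near $\xi_k$ by continuity, and on the rest of $K$ if $T$ is large. Then $y\in\operatorname{Ub}A$ and $\xi_k(y)=\sigma(\xi_k)+\delta$, which proves the claim.

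Assume that $\operatorname{Sup}A$ is bounded. By (1), $h(\xi)=\inf\xi(\operatorname{Sup}A)$, so $h$ is Lipschitz with some constant $\Lambda$. In particular, $h(\xi_\infty)=0$. The point $\zeta_k=\xi_\infty+t_{k+1}\omega_k$ lies on the segment $[\xi_\infty,\xi_k]$, and concavity gives $h(\zeta_k)\ge2^{-k}t_{k+1}$. Therefore

$$2^{-k-1}t_{k+1}\le h(\zeta_k)-h(\xi_{k+1})\le\Lambda t_{k+1}\|\omega_k-\omega_{k+1}\|\le2\Lambda\,4^{-k}t_{k+1}.$$

This is false for large $k$. □

## 6. CONJUGATE MAPS

Let $F:R^n\rightrightarrows R^m$ have nonempty domain. Its conjugate map [1, Definition 3.1] assigns to each linear map $L:R^n\to R^m$ the set

$$F^*(L)=\operatorname{Sup}\bigcup_{x\in R^n}[L(x)-F(x)].$$

A vector function on $D\subseteq R^n$ is treated as a map with empty values outside $D$. By [1, Proposition 3.5], for $\lambda\in[0,1]$,

$$\lambda F^*(L)+(1-\lambda)F^*(L')\subseteq F^*(\lambda L+(1-\lambda)L')+C.$$

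For $L=L'$, dropping the term $C$ amounts to the convexity of $F^*(L)$. The next theorem determines when this can always be done, and when the lower bound in [1, Proposition 3.10] can always be complemented by an upper bound.

**Theorem 6.1.** *Let $n\ge2$.*

i) *If $C$ is series-parallel, every conjugate map has convex values. Otherwise there is an affine function $f$ on a triangle in $R^n$ such that $f^*(0)$ is not convex.*

ii) *If $C$ is polyhedral, every conjugate map has bounded values. Otherwise there is a linear function $f$ on a compact convex subset of $R^n$ such that $f^*(0)$ is not bounded above.*

*Proof.* The positive assertions follow from Theorems 4.7 and 5.1.

If $C$ is not series-parallel, choose $A=\{a_1,a_2,a_3\}$, with repetitions allowed, such that $\operatorname{Sup}A$ is not convex. Let $f$ be affine on a triangle and take the values $-a_1,-a_2,-a_3$ at its vertices. By (1), $f^*(0)=\operatorname{Sup}(\operatorname{co}A)=\operatorname{Sup}A$.

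If $C$ is not polyhedral, take the set $A$ of Theorem 5.1. Since it lies in a two-dimensional subspace, $-\overline{\operatorname{co}}A$ is the image of a compact convex subset of $R^n$ under a linear function $f$. Again $f^*(0)=\operatorname{Sup}A$. □

**Remark 6.2.** For $C=C_N$, formula (3) reduces the vector conjugate to finitely many scalar ones. If $f=(f_e)_{e\in E}$ and $L=(L_e)_{e\in E}$ take values in $V_N$, and all the scalar conjugates $b_e=f_e^*(L_e)$ are finite, then

$$f^*(L)=\{y\in V_N:\ y\ge b,\ \operatorname{val}y=\mu_N(b)\}.$$

**Remark 6.3.** We have not determined the cones for which all two-point suprema are convex. They are polyhedral by Corollary 4.8, and by Example 4.9 they need not be series-parallel. The analogue of Theorem 6.1 i) for convex functions of one variable is also left open.
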